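# No Shortcut to the Best Detour: Selecting a Transport Subspace is Hard in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace detour couples two measures by solving optimal transport between their projections on a $k$-dimensional subspace, then lifting the solution to $\mathbb R^d$. For measures on $n$ points, a subspace drawn at random gives a plan within a factor $O(n^{2/k})$ of the Wasserstein distance. We prove that, unless P = NP, no efficient selection rule has an essentially better guarantee. This holds in fixed dimension, and even when some subspace is known to give an exactly optimal plan. For all fixed $3\le k<d$, it is NP-hard to tell such instances from those in which every subspace loses a factor $\Omega(n^{2/k})$. For planes in $\mathbb R^3$, where only two real parameters have to be chosen, the factor is $\Omega(n/\log^2 n)$. In contrast, the best line can be found in polynomial time in any fixed dimension. When the dimension is part of the input, hardness extends to lines and to uniform point clouds, so that min-sliced transport plans are NP-hard to approximate.

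## 1 Introduction

Many applications of optimal transport (OT) need a plan that says where the mass goes. Projecting the data makes OT cheaper, but only produces a plan between the projections. Muzellec and Cuturi [9] lift this plan to the original space and call the result a *subspace detour*. The cheapest lift is their Monge-Knothe (MK) plan. Its cost depends on the subspace, and they propose to select the subspace that minimizes it. For Gaussian measures they do so by projected gradient descent, with a local guarantee. We ask how strong a global guarantee can be, in particular for discrete measures such as those of their color transfer experiment.

**Choosing a Projection.** For lines and uniform point clouds, the least cost of a detour is the min-SWGG of Mahey et al. [7], who approach it by random search or by smoothing. They show that it equals the Wasserstein distance when the dimension exceeds twice the number of points. Tanguy, Chapel and Delon [13] extend the construction to general measures and resolve ties between projections. On the negative side, Izzo, Silwal and Zhou [6] show that a matching computed in a *random* projection of sublogarithmic dimension can be poor in the original space. These results leave open what an algorithm can gain by adapting the subspace to the data. We know of no earlier hardness result for this problem.

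Subspace selection is a bilevel problem: the plan minimizes one cost and is judged by another. Such problems can be hard with very few parameters. Simplifying networks of Zadeh [14], Disser and Skutella [4] prove that it is NP-hard to decide whether a one-parameter minimum-cost flow ever uses a given arc. Sugishita and Carvalho [11] prove hardness of bilevel linear programming with one upper-level variable. These reductions choose costs and constraints freely. In our setting, both costs are squared distances determined by one configuration of points, and every subspace is allowed.

**Approach.** We determine the best polynomial-time approximation ratio for all fixed $k<d$, assuming P ≠ NP. It is $1$ for $k=1$, lies between $\Omega(n/\log^2n)$ and $O(n)$ for $k=2$, and is $\Theta(n^{2/k})$ for $k\ge3$. The upper bounds for $k\ge2$ come from a random subspace, and the lower bounds hold for randomized algorithms too unless NP ⊆ BPP.

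The proof combines two constructions. *Guards* force a loss of nearly the largest possible order on every subspace outside a prescribed, arbitrarily small neighborhood. Inside that neighborhood, a *core* turns the tilt of the subspace into the parameter of a planar flow problem. The counting network used in the core is that of [4]. Its geometric realization and the guards are the contributions of this paper.

**Paper Structure.** Section 2 recalls subspace-optimal plans. Section 3 treats the easy cases and states the two hardness theorems. Guards are introduced in Section 4. Sections 5 and 6 use them to prove hardness in fixed dimension and for uniform clouds, respectively. Two longer proofs are given in the supplementary material.

**Notations.** $P_E$ is the orthogonal projector on a subspace $E$. We write $Q_E(x,y)=\langle P_Ex,P_Ey\rangle$ and $Q_E(x)=|P_Ex|^2$, allowing $E=\mathbb R^d$. The reference subspace is $E_0=\mathrm{span}(e_1,\dots,e_k)$, with projector $P_0$. For $\dim E=k$, let $\Delta(E)=\|P_E-P_0\|$ in operator norm. We have $\Delta(E)<1$ exactly when $E^\perp=\{v+\Theta v:v\in E_0^\perp\}$ for a linear map $\Theta:E_0^\perp\to E_0$. In that case $\Delta(E)$ and $\|\Theta\|$ are the sine and tangent of the largest principal angle between $E$ and $E_0$. The all-ones vector is $\mathbf 1$.

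## 2 Subspace Detours: Plans, Costs and Exactness

**Discrete Plans.** Unless stated otherwise, $\mu$ and $\nu$ have rational atoms and masses, written in binary, and $n=|\mathrm{supp}\,\mu\cup\mathrm{supp}\,\nu|$. Their total masses are equal. We do not normalize them, since this does not affect ratios of costs. For a plan $\pi$ between $\mu$ and $\nu$, let
$$Q_E[\pi]=\sum_{x,y}\pi(x,y)\,Q_E(x-y),\qquad W_2^2=\min_\pi Q_{\mathbb R^d}[\pi].$$

**Definition 1 (Detours).** A plan is *$E$-optimal* if it minimizes $Q_E[\pi]$. We set
$$\mathrm{MK}_E^2=\min\{Q_{\mathbb R^d}[\pi]:\pi\text{ is }E\text{-optimal}\}.$$
The subspace $E$ is *exact* if every $E$-optimal plan has Euclidean cost $W_2^2$.

A plan is $E$-optimal if and only if its projection is optimal between the projected measures. When the projected problem has a unique solution, given by a map, $\mathrm{MK}_E^2$ is the cost of the MK plan of [9, Proposition 1]. For lines, $\mathrm{MK}_E$ is the constrained discrepancy of [13]. Given a rational basis of $E$, two linear programs compute $\mathrm{MK}_E^2$.

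Both exactness and lower bounds on $\mathrm{MK}_E$ concern all $E$-optimal plans. Our hardness results therefore also apply to the Monge-Independent plans of [9], and to any rule for breaking ties.

**Comparing Two Plans.** We will use the following standard exchange argument.

**Lemma 1.** *Let $\pi$ be $E$-optimal, let $\pi^0$ be any plan, and suppose that $\pi(x_1,y_1)>0=\pi^0(x_1,y_1)$. Then there are $m\le n$ and atoms $x_2,\dots,x_m$ of $\mu$ and $y_2,\dots,y_m$ of $\nu$ such that, with $y_0=y_m$, all $\pi^0(x_i,y_{i-1})$ are positive and*
$$\sum_{i=1}^mQ_E(x_i-y_i)\le\sum_{i=1}^mQ_E(x_i-y_{i-1}).$$

*Proof.* The matrix $\pi-\pi^0$ has zero marginals. Its entry $(x_1,y_1)$ therefore lies on a simple cycle alternating between positive entries $(x_i,y_i)$ and negative entries $(x_i,y_{i-1})$. Moving a little mass of $\pi$ from the former to the latter gives a plan, which cannot be cheaper than $\pi$. ∎

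## 3 The Complexity of Subspace Selection

**Two Easy Cases.** For a pair of Gaussians, no descent is needed. We claim no novelty for this observation; see [1] for related conditions for the optimality of MK maps.

**Proposition 1 (Gaussians).** *Let $\mu,\nu$ be centered nondegenerate Gaussians, and let $\mathbf T$ be the positive definite matrix of their Monge map. If $E$ is spanned by eigenvectors of $\mathbf T$, then $\mathrm{MK}_E=W_2$.*

*Proof.* Since $\mathbf T$ commutes with $P_E$, the optimal plan projects to the plan induced by $\mathbf T|_E$. This map is the gradient of a convex function, hence optimal on $E$. ∎

**Proposition 2 (Lines).** *For fixed $d$, a line minimizing $\mathrm{MK}_E$ can be found in polynomial time.*

*Proof.* A plan is optimal on $\mathbb R\theta$ if and only if its projection is monotone. This depends only on the signs of $\langle\theta,p-q\rangle$ for atoms $p,q$. The corresponding arrangement of $O(n^2)$ hyperplanes has $n^{O(d)}$ faces, and a rational point in each can be computed in polynomial time. It suffices to evaluate $\mathrm{MK}_{\mathbb R\theta}$ at the nonzero ones. ∎

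**A Blind Choice.** The next bound is the usual distortion estimate for random projections (see [8]), applied to plans.

**Proposition 3 (Random Subspaces).** *Let $E$ be a uniformly random $k$-dimensional subspace, $k<d$. With probability at least $3/4$, $\mathrm{MK}_E\le19\,n^{2/k}\,W_2$.*

*Proof.* For a unit vector $v$ and $\beta<1$, we have $\mathbb P(Q_E(v)\le\beta k/d)\le(e\beta)^{k/2}$ [3, Lemma 2.2]. Take $\beta=e^{-1}(4n^2)^{-2/k}$. With probability at least $7/8$, all pairs of atoms satisfy $Q_E(p-q)\ge\beta\frac kd|p-q|^2$. By Markov's inequality, a fixed optimal plan $\pi^\star$ satisfies $Q_E[\pi^\star]\le8\frac kdW_2^2$ with probability at least $7/8$. On both events, every $E$-optimal plan has Euclidean cost at most $8W_2^2/\beta\le128e\,n^{4/k}W_2^2$. ∎

**Hardness.** Our main result is that Proposition 3 is essentially the best possible guarantee for $k\ge 2$.

**Definition 2 (Gap Problem).** $\mathrm{Gap}_k(\rho)$ asks to distinguish two cases, given $\mu\ne\nu$:

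- **Yes:** some nonempty open set of $k$-dimensional subspaces consists of exact subspaces.
- **No:** $\mathrm{MK}_E>\rho\,W_2$ for every $k$-dimensional subspace $E$.

**Theorem 1 (Fixed Dimension).** *For all fixed $2\le k<d$, there is $c>0$ such that $\mathrm{Gap}_k(\rho)$ is NP-hard in $\mathbb R^d$, with*
$$\rho=\begin{cases}c\,n/\log^2n&\text{if }k=2,\\ c\,n^{2/k}&\text{if }k\ge3.\end{cases}$$

An algorithm that returns $E$ with $\mathrm{MK}_E\le\rho\inf_F\mathrm{MK}_F$ decides this problem, since one can then compare $\mathrm{MK}_E$ with $\rho W_2$. No such algorithm runs in polynomial time unless P = NP, or NP ⊆ BPP if it is randomized. The No instances also show, without any complexity assumption, that the best detour can be a factor $\rho$ away from optimal transport.

The masses in Theorem 1 span an exponential range. If the dimension may grow, equal masses suffice and lines become hard as well.

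**Theorem 2 (Uniform Clouds).** *Fix $k\ge1$ and $\eta>0$. When $d$ is part of the input, $\mathrm{Gap}_k(N^{\min(1,2/k)-\eta})$ is NP-hard for uniform measures on two lists of $N$ points, with repetitions allowed. In particular, min-SWGG is NP-hard to approximate within $N^{1-\eta}$.*

## 4 Locking the Subspace with Guards

Under a quadratic cost, two half steps are cheaper than one full step. A remote atom that projects near the middle of a gap will therefore be used as a stepping stone, at a large cost in the full space.

**Definition 3 (Guards).** A *guard of range $R$* consists of disjoint finite sets $S,T,Z\subset\mathbb Q^d$ and points $a\in S$, $b\in T$ with $|b-a|\le2$. Points of $S\cup T$ have norm at most $R/4$. Points of $Z$, called *stones*, have norm at least $3R/4$. The *$E$-length* of a walk $p_0,\dots,p_m$ in $S\cup T\cup Z$ is $\sum_iQ_E(p_i-p_{i-1})$.

- $E$ *trips* the guard if all $s\in S$ and $t\in T$ are joined by a walk of $E$-length less than $Q_E(t-s)$.
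- The guard is *quiet* for $E$ if $P_E$ is injective on it, and every simple path from $a$ to $b$ with at least two steps has $E$-length greater than $Q_E(b-a)$.

Both properties are invariant under translation. Given finitely many guards, we call $E$ *generic* if $P_E$ is injective on each of them. Generic subspaces form a dense open set.

**Assembling an Instance.** Take $G\ge1$ guards of range $R$ and a *core*. The core is a pair of measures $\mu',\nu'$ of equal mass at most $1$, possibly zero, with a default plan that moves no point by more than $2$. We call the core and the guards the *groups*, and $n$ is the sum of their numbers of points.

Choose an integer $R'\ge R+n$ bounding the norms of all these points, and translate the $i$-th guard by $8iR'e_1$. Then set
$$\mu=\mu'+\sum_{\text{guards}}\Big(\delta_a+(G+2)\!\!\sum_{p\in S\cup T\cup Z}\!\!\delta_p\Big),\qquad \nu=\nu'+\sum_{\text{guards}}\Big(\delta_b+(G+2)\!\!\sum_{p\in S\cup T\cup Z}\!\!\delta_p\Big).$$
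The *default plan* $\pi^0$ uses the default plan of the core, sends one unit from each $a$ to its $b$, and leaves all other mass in place.

**Lemma 2.** *The assembled instance has the following properties.*

1. *$0<W_2\le2\sqrt{G+1}$.*
2. *If $E$ trips a guard, then $\mathrm{MK}_E\ge R/2$.*
3. *Let $E=\mathbb R^d$ or $\Delta(E)\le1/4$. Every $E$-optimal plan is a sum of $E$-optimal plans of the groups, and agrees with $\pi^0$ on each guard that is quiet for $E$.*

*Proof.* (1) We have $\mu\neq\nu$, and $\pi^0$ costs at most $4(G+1)$.

(2) Let $\pi$ attain $\mathrm{MK}_E$. Its off-diagonal entries form a flow with divergence $\mu-\nu$. This flow is acyclic, because moving mass from a cycle to the diagonal lowers the Euclidean cost without raising $Q_E[\pi]$. It is thus a sum of simple paths of total mass at most $G+1$. Hence $\pi(p,p)\ge1$ at every guard point.

Suppose that $\pi(s,t)>0$ for some $s\in S$ and $t\in T$ of the tripped guard. We can reroute a little of this mass along a shorter simple path, decreasing the diagonal entries at its interior points. This contradicts $E$-optimality, so no mass goes from $S$ to $T$. Since $\mu(S)-\nu(S)=1$, at least one unit goes from $S$ to atoms outside $S\cup T$. These are at distance at least $R/2$ from $S$.

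(3) By Lemma 1, every pair used by an $E$-optimal plan satisfies $Q_E(x-y)\le4n$. Atoms of different groups differ by $\lambda e_1+y$, with $|\lambda|\ge8R'$ and $|y|\le|\lambda|/4$. Their projected distance is at least $|\lambda|/2>2\sqrt n$. The plan therefore splits, and each part must be optimal. On a guard, the off-diagonal part is a sum of cycles and of simple paths from $a$ to $b$ of total mass $1$. If the guard is quiet, the single step is the only optimum. ∎

**Locking.** A few guards can penalize all subspaces except those very close to $E_0$. Let $N_k(L)=L^k$ for $k\ne2$, and $N_2(L)=L^2\log_2^2(2L)$.

**Proposition 4 (Locking).** *For each $k\ge1$ there is an integer polynomial $D=D(d)\ge8$ with the following property. Let $d>k$, and let $L$ be a power of two, with $L=1$ if $k=1$. Let $R\ge DL$ be a multiple of $L$, and let $\varepsilon\in(0,1/D]$ be rational. There are at most $D$ guards of range $R$, with at most $D\,(N_k(L)+(R/L)^k)$ points in total, such that:*

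- *(a) all are quiet for $\mathbb R^d$, and for every generic $E$ with $\Delta(E)\le\varepsilon/(4R)$;*
- *(b) every $k$-dimensional $E$ with $\Delta(E)>D\varepsilon/R$ trips one of them.*

*They can be computed in time polynomial in $d$, $R$ and the bit size of $\varepsilon$.*

The proof is in the supplementary material. The sets $S$ and $T$ are two interlaced trees, which offer $L^k$ equivalent gaps to a single unit of mass. They form a target of width $L$, so that about $(R/L)^k$ stones at distance $R$ suffice for every projection to drop a stone in a gap. The choice $R=L^2$ balances the two counts and explains the exponent $2/k$. The number of points does not depend on $\varepsilon$.

## 5 Encoding Flows in the Tilt of a Subspace

**A Planar Flow Problem.** We reduce from *Simultaneous Incongruences*: given integers $1\le r_i\le q_i$, decide whether some integer $x$ satisfies $x\not\equiv r_i\pmod{q_i}$ for all $i$. This problem is NP-complete [10; 5, problem AN2]. Let $q=\prod_iq_i$. If there is a solution, there is one in $[1,q]$.

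**Proposition 5 (Grid Network).** *From such an instance one can compute, in polynomial time, an oriented subgraph of the grid $\mathbb Z^2$ with positive integer capacities $u_e$, costs $\alpha_e+\beta_e\tau$ with $\alpha_e,\beta_e\in\mathbb Q$, and a set of marked vertices. They satisfy the following.*

- *Every vertex has an outgoing edge, and vertical edges have $\alpha_e=\beta_e=0$.*
- *No two marked vertices are adjacent. Each has exactly one incoming and one outgoing edge, and these have the same direction and cost.*

*Let $\Phi$ be the total flow of a circulation $\varphi$ through the marked vertices. For $\xi\in[0,1/8]$, consider the circulations $0\le\varphi\le u$ that minimize*
$$\sum_e(\alpha_e+\beta_e\tau)\varphi_e+\xi\Phi.\tag{1}$$

- *(a) If $x\in[1,q]$ is a solution and $|\tau-x|<1/8$, every minimizer has $\Phi=0$.*
- *(b) If there is no solution, then for all $\tau\in\mathbb R$ every minimizer has $\Phi\ge1$.*

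The proof is in the supplementary material.

**The Core.** Let $2\le k<d$, and define the pairwise orthogonal vectors
$$f_1=e_1+e_d,\qquad f_2=e_2,\qquad f_3=e_1-e_d.$$
We place the network in the plane spanned by $f_1,f_2$, and lift its marked vertices along $e_d$. Let $n_0$ be its total number of vertices and edges, and let $\omega=1/\sum_eu_e$. Choose $\kappa>0$ with $\kappa(2|\alpha_e|+|\beta_e|)\le1/(20n_0)$ for all $e$. The parameters $H\ge5$ and $\delta\in(0,1]$ are fixed later.

For a vertex $v=(i,j)$, let $y_v=2if_1+2jf_2$, plus $He_d$ if $v$ is marked. For an edge $e$, let $f(e)\in\{\pm f_1,\pm f_2\}$ be its direction, and let
$$x_e=y_{\mathrm{tail}(e)}+f(e)+o_e,\qquad o_e=\begin{cases}\mp\kappa(\delta\alpha_ef_3+\beta_ef_2)&\text{if }f(e)=\pm f_1,\\0&\text{if }f(e)=\pm f_2.\end{cases}$$
Thus $|o_e|\le1/(20n_0)$. The core is
$$\mu'=\omega\sum_eu_e\delta_{x_e},\qquad\nu'=\omega\sum_eu_e\delta_{y_{\mathrm{tail}(e)}}.$$

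For $0\le\varphi\le u$, let $\gamma^\varphi$ send mass $\omega\varphi_e$ from $x_e$ to $y_{\mathrm{head}(e)}$, and the rest to $y_{\mathrm{tail}(e)}$. Its second marginal is $\nu'$ exactly when $\varphi$ is a circulation. The default plan of the core is $\gamma^0$.

**Lemma 3.** *The plan $\gamma^0$ is optimal for the Euclidean cost. For every subspace $E$ and circulation $\varphi$,*
$$\frac{Q_E[\gamma^\varphi]-Q_E[\gamma^0]}{\omega}=4\kappa\sum_e\varphi_e\big(\delta\alpha_eQ_E(f_1,f_3)+\beta_eQ_E(f_1,f_2)\big)+2H^2Q_E(e_d)\,\Phi.\tag{2}$$
*If the core has diameter at most $\Lambda$ and $\Lambda\,\Delta(E)\le1/(20n_0)$, then every $E$-optimal plan of the core is of the form $\gamma^\varphi$.*

*Proof.* We check that $y_{\mathrm{tail}(e)}$ is a nearest target of $x_e$. Their squared distance is $|f(e)|^2+|o_e|^2<4$. If $v$ and the tail are both marked or both unmarked, then $x_e-y_v=f(e)+2if_1+2jf_2+o_e$ for some integers $i,j$. By orthogonality, this vector is no shorter than $f(e)+o_e$. Otherwise, its component along $f_3$ has length at least $H/\sqrt2-1>2$.

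If neither end of $e$ is marked, sending a unit to the head instead of the tail changes the cost by
$$Q_E(o_e-f(e))-Q_E(o_e+f(e))=-4Q_E(o_e,f(e)).$$
The two edges at a marked vertex have the same flow and the same vector $w=o_e-f(e)$. Their displacements to the heads cost
$$Q_E(w-He_d)+Q_E(w+He_d)=2Q_E(w)+2H^2Q_E(e_d).$$
Summing over the edges gives (2).

Finally, let $\sigma=1/(10n_0)$. The distance $|P_E(x_e-y_v)|$ is within $\sigma$ of the distance from the midpoint of $e$ to $v$ in the grid $2\mathbb Z^2$. The latter is $1$ for the two ends of $e$, and at least $\sqrt5$ for other vertices. If an $E$-optimal plan sent mass from $x_e$ to another vertex, Lemma 1 would give
$$(\sqrt5-\sigma)^2+(m-1)(1-\sigma)^2\le m(1+\sigma)^2$$
for some $m\le n_0$. This implies $3<4m\sigma\le2/5$, which is absurd. ∎

For $E=\mathbb R^d$, the right side of (2) is $2H^2\Phi$. The Euclidean cost thus sees only the marked vertices, whereas the projected cost sees the whole network.

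*Proof of Theorem 1.* Here $D$ is a constant. Let $L$ be the least power of two with $L\ge\max(D,n_0)$, and let $R=L^2$ and $H=R/\omega$. Let $\Lambda\ge1$ bound the diameter of the core for all $\delta\le1$. Set
$$\varepsilon=\min\Big(\frac1D,\ \frac{R}{20n_0D\Lambda},\ \frac{\kappa R}{64qD^2H^2}\Big),\qquad\delta=\frac{\varepsilon}{8qR}.$$
Assemble the core with the guards of Proposition 4. The number $R$ is polynomially bounded, and all other parameters can be taken of polynomial bit size. The construction therefore runs in polynomial time.

Call $E$ *locked* if $\Delta(E)\le D\varepsilon/R$. For such $E$ we have $\Lambda\,\Delta(E)\le1/(20n_0)$, and
$$Q_E(f_1,f_3)\ge1-2\Delta(E)\ge\tfrac12,\qquad Q_E(e_d)\le\Delta(E)^2.$$
Hence (2) is a positive multiple of (1), with
$$\tau(E)=\frac{Q_E(f_1,f_2)}{\delta\,Q_E(f_1,f_3)},\qquad 0\le\xi(E)=\frac{H^2Q_E(e_d)}{2\kappa\delta\,Q_E(f_1,f_3)}\le\frac{8qD^2H^2\varepsilon}{\kappa R}\le\frac18.$$
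By Lemmas 2 and 3, every $E$-optimal plan then restricts on the core to some $\gamma^\varphi$, where $\varphi$ minimizes (1).

*Suppose that $x\in[1,q]$ is a solution.* Define $E_x$ by
$$E_x^\perp=\mathrm{span}(e_{k+1},\dots,e_{d-1},\,e_d-\delta x\,e_2).$$
Then $\Delta(E_x)\le\delta x\le\varepsilon/(8R)$. Moreover,
$$Q_{E_x}(f_1,f_2)=\frac{\delta x}{1+\delta^2x^2},\qquad Q_{E_x}(f_1,f_3)=\frac1{1+\delta^2x^2},$$
so that $\tau(E_x)=x$. The generic subspaces with $\Delta(E)<\varepsilon/(4R)$ and $|\tau(E)-x|<1/8$ therefore form a nonempty open set.

For these subspaces, all guards are quiet and $\Phi=0$. By (2), every $E$-optimal plan has the same Euclidean cost as $\pi^0$. This cost is $W_2^2$, by Lemma 2(3) for $\mathbb R^d$ and the optimality of $\gamma^0$. So these subspaces are exact.

*Suppose that there is no solution.* If $E$ is locked, then $\Phi\ge1$, and (2) gives $\mathrm{MK}_E^2\ge2\omega H^2\ge R^2$. Otherwise $E$ trips a guard, and $\mathrm{MK}_E\ge R/2$. For all $E$, then,
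$$\frac{\mathrm{MK}_E}{W_2}\ge\frac{L^2}{4\sqrt{D+1}}.$$
Since $n=O(N_k(L))$, the right side is $\Omega(n^{2/k})$ for $k\ge3$, and $\Omega(n/\log^2n)$ for $k=2$. ∎

## 6 Uniform Point Clouds

When $d$ can grow, each direction of $E_0^\perp$ can store a variable, and no core is needed.

*Proof of Theorem 2.* We reduce from graph 3-coloring [5], naming the vertices $k+1,\dots,d$. Let $R\ge D^2$ be a power of four. Take the guards of Proposition 4 with $\varepsilon=1/D$, and with $L=\sqrt R$ if $k\ge2$. A subspace that trips none of them has $\Delta(E)\le1/R$. It is then described by a map $\Theta$ with $\|\Theta\|\le2/R$, and $\frac34|y|\le|P_Ey|\le|y|$ for $y\in E_0$.

Let $h=1/(8dDR)$. For $v\in E_0^\perp$ with $|v|\ge1$ and $c\in E_0$, the guard $[v,c]$ has $S=\{-e_1\}$, $T=\{e_1\}$ and one stone $z=\frac8h(v+c)$. It has range $R$ and is quiet for $\mathbb R^d$. The path through $z$ has $E$-length $2Q_E(z)+2Q_E(e_1)$, and $P_Ez=\frac8hP_E(c-\Theta v)$. When $\Delta(E)\le1/R$, the guard is therefore:

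- tripped if $|c-\Theta v|\le h/16$;
- quiet if $|c-\Theta v|>h/4$ and $E$ is generic.

Every point of $E_0$ is within $h/16$ of the lattice $\frac h{8k}\mathbb Z^k$. With $c$ ranging over this lattice, add:

- for each vertex $j$, all guards $[e_j,c]$ with $|c|\le3/R$ and $\mathrm{dist}(c,\{0,he_1,2he_1\})>h/4$;
- for each edge $ij$, all guards $[e_i-e_j,c]$ with $|c|\le11h/16$.

The total number $G$ of guards is bounded by a polynomial in $d$ that does not depend on $R$. Assemble them with an empty core.

Suppose that $E$ trips no guard. Rounding $\Theta e_j$ to the lattice shows that $|\Theta e_j-\chi(j)he_1|\le5h/16$ for some $\chi(j)\in\{0,1,2\}$. If an edge had $\chi(i)=\chi(j)$, then $|\Theta(e_i-e_j)|\le10h/16$, and one of its guards would be tripped. So $\chi$ is a proper coloring. If the graph has none, Lemma 2 therefore gives $\mathrm{MK}_E/W_2\ge R/(4\sqrt{G+1})$ for all $E$.

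Conversely, given a proper coloring $\chi$, set $\Theta e_j=\chi(j)he_1$. Then $\|\Theta\|\le2h\sqrt d<\varepsilon/(4R)$, and $|c-\Theta v|>h/4$ for each added guard. These strict inequalities persist in a neighborhood. By Lemma 2(3), all generic subspaces in it are exact.

All masses are integers, so $\mu$ and $\nu$ are uniform on lists of $N$ points. We have $N\le\mathrm{poly}(d)\,R^{k/2}\log^2R$ if $k\ge2$, and $N\le\mathrm{poly}(d)\,R$ if $k=1$. Taking $R$ of order $d^C$, with $C$ large in terms of $k$ and $\eta$, gives the stated gap in polynomial time. ∎

**Conclusion and Future Work.** Subspace selection can be solved exactly for Gaussians, and for lines in fixed dimension. For discrete measures and $k\ge2$, efficient selection improves on the guarantee of a random subspace by at most a constant, or by $O(\log^2n)$ for planes. These are worst-case results, in which the exact subspaces occupy a very small set. We have not settled the logarithmic factor for planes, the case of uniform clouds in fixed dimension with $k\ge2$, or the best exponent for lines in growing dimension. It would also be natural to study the same question for the Gromov-Wasserstein detours of [2].

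## 7 Supplementary Material

### 7.1 Proof of Proposition 4

We first build the two trees. For $p\in\{0,\dots,L-1\}^k$, let $m_p=p+\frac14\mathbf 1$.

**Lemma 4 (Interlaced Trees).** *Let $L=2^J$, with $J=0$ if $k=1$. Let $K\ge1$ be an integer, and let $g=g_0\mathbf 1$ with $g_0\in(0,1/2)$ rational. There are sets $S_0,T_0\subset[0,L]^k$ of $O_k(KN_k(L))$ rational points such that:*

1. *$m_p-g/2\in S_0$ and $m_p+g/2\in T_0$ for all $p$;*
2. *for $s\in S_0$ and $t\in T_0$, either $|t-s|\ge1/4$, or $t-s=\lambda g$ with $\lambda\ge1$;*
3. *any two points of $S_0$ are joined by a walk in $S_0$ whose squared steps sum to at most $6k/K$, and likewise for $T_0$.*

*Proof.* Halve $[0,L)^k$ recursively into half-open boxes, cycling through the coordinates, down to unit cells. For a box $B$, let $\mathrm{lo}(B)$ be its least corner, and $\mathrm{hi}(B)$ the center of its greatest cell. When $B$ is cut into $B'$ and $B''$, draw the *$S$-segment* $[\mathrm{lo}(B'),\mathrm{lo}(B'')]$ and the *$T$-segment* $[\mathrm{hi}(B'),\mathrm{hi}(B'')]$. Both lie in $B$. In the cell with least corner $p$, draw the *$S$-spur* $[p,\,m_p-g/2]$ and the *$T$-spur* $[m_p+g/2,\,p+\frac12\mathbf 1]$.

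Cut each spur into $K$ equal pieces. Cut each segment of length $2^i$, $0\le i<J$, into $K4^i\lambda_i$ equal pieces, where $\lambda_i=J$ if $k=2$ and $\lambda_i=(i+1)^2$ if $k\ge3$. The endpoints of the pieces form $S_0$ and $T_0$, which gives (1). There are at most $(L/2^i)^k$ segments of each type with length $2^i$. The number of points is thus
$$O\Big(KL^k\Big(1+\sum_{i<J}2^{-(k-2)i}\lambda_i\Big)\Big)=O(KN_k(L)).$$

For (3), climb the hierarchy of boxes to $\mathrm{lo}([0,L)^k)$, or to $\mathrm{hi}([0,L)^k)$ in the case of $T_0$. This uses at most one spur and at most $k$ segments of each length. The squared steps sum to at most $\frac kK(1+\sum_i1/\lambda_i)\le3k/K$. Two such walks join any two points.

For (2), suppose that a point $x$ lies on the $S$-segment of $B$ and on the $T$-segment of $\tilde B$. Then $k\ge2$, and the two boxes are nested.

- If $\tilde B\subset B$, every coordinate of $x$ exceeds the corresponding lower bound of $B$ by at least $1/2$. But $k-1$ coordinates equal these bounds on the $S$-segment.
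- If $B\subset\tilde B$, every coordinate of $x$ is at least $1$ below the corresponding upper bound of $\tilde B$. But $k-1$ coordinates are exactly $1/2$ below these bounds on the $T$-segment.

Segments of different types are therefore disjoint. Being unions of edges of the grid $\frac12\mathbb Z^k$, they are at distance at least $1/2$. Next, each $T$-segment has a constant coordinate in $\mathbb Z+\frac12$, while coordinates on an $S$-spur have fractional part in $[0,\frac14]$. Each $S$-segment has a constant integer coordinate, while coordinates on a $T$-spur have fractional part in $[\frac14,\frac12]$. Spurs of different cells are at distance at least $1/2$. The remaining case is that of two spurs of one cell, where $t-s=\lambda g$ with $\lambda\ge1$. ∎

In what follows, $D$ is taken larger than finitely many polynomials in $d$ that depend only on $k$. We abbreviate $\Delta=\Delta(E)$.

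**Frames.** We need copies of the trees such that every projection sees one of them with controlled distortion. For a $k$-subset $I$ of the coordinates, let $\iota_I:\mathbb R^k\to\mathbb R^d$ be the coordinate isometry. A *frame* is a map
$$A=\tfrac12(\iota_{\{1,\dots,k\}}+t\,\iota_I),\qquad t\in\{0,\tfrac1{2k},\dots,\tfrac12\}.$$
There are at most $(k+1)d^k$ frames. Each satisfies $\|A\|\le1$ and $|P_0Av|\ge|v|/4$.

Let $c_0=(8kd)^{-k}$, and say that $E$ *sees* $A$ if $|P_EAv|\ge c_0|v|$ for all $v$. The space $\mathbb R^d$, and every $E$ with $\Delta\le1/8$, see all frames.

Moreover, every $k$-dimensional $E$ sees some frame. Let $V$ be a matrix whose columns form an orthonormal basis of $E$. By the Cauchy–Binet formula, $|\det V^\top\iota_I|\ge d^{-k/2}$ for some $I$. For this $I$, the polynomial $t\mapsto\det V^\top A$ has degree $k$ and leading coefficient of modulus at least $2^{-k}d^{-k/2}$. Its $k$-th finite difference with step $1/(2k)$ shows that one of the $k+1$ frames has
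$$|\det V^\top A|\ge2^{-k}k!\,(2k)^{-k}\,2^{-k}d^{-k/2}\ge c_0.$$
All singular values of $V^\top A$ are at most $1$, so the smallest is at least $c_0$.

**Coarse Guards.** Apply Lemma 4 with $g=\frac{c_0}{4k}\mathbf 1$ and $K=\lceil48k/(c_0^2|g|^2)\rceil$. Let $\ell=c_0L/(2k)$, so that $R$ is an integer multiple of $\ell$. For $j>k$, let $V_j=E_0\oplus\mathbb Re_j$ and
$$\Gamma_j=\{z\in V_j\cap\ell\mathbb Z^d:\ |z|_\infty=R,\ |P_0z|\ge4kL\}.$$
Let $\mathcal N$ be a rational $(c_0|g|/4)$-net of size $\mathrm{poly}(d)$ inside the cube $\frac L2\mathbf 1+[-1,1]^k$. For each frame $A$ and each $j>k$, take the guard
$$S=AS_0,\quad T=AT_0,\quad Z=\Gamma_j+A\mathcal N,\quad a=A(m_0-g/2),\quad b=A(m_0+g/2).$$
Points of $S\cup T$ have norm at most $kL$, and points of $A\mathcal N$ have norm at most $3kL/2$. Since $|g|\le c_0/4$, Lemma 4(2) gives
$$Q_E(t-s)\ge Q_E(Ag)\ge c_0^2|g|^2\qquad(s\in S,\ t\in T)\tag{3}$$
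whenever $E$ sees $A$.

**Fine Guards.** For each $j>k$ and each coset $\mathcal C$ of $4\mathbb Z^k$ in $\frac1{4k}\mathbb Z^k\subset E_0$, take the guard
$$b=-a=(1-\varepsilon)e_1,\quad S=\{a\},\quad T=\{b\},\quad Z=\{Re_j+w:\ w\in\mathcal C,\ 1\le|w|\le6kL\}.$$

Since $R\ge DL$, all coarse and fine guards have range $R$. There are $\mathrm{poly}(d)$ of them, and $|\Gamma_j|\le2(k+1)(2R/\ell+1)^k$. This gives the stated bounds on size and running time.

**Proof of (a).** Let $E$ be generic with $\Delta\le\varepsilon/(4R)$. In a coarse guard, the projected distance from a stone to $T$ is at least
$$4kL-\Delta\sqrt{k+1}\,R-\tfrac52kL\ge1.$$
Together with (3), this shows that every step entering $T$ has $E$-length at least $Q_E(Ag)=Q_E(b-a)$. A simple path from $a$ to $b$ contains such a step, and any other step has positive length. The guard is quiet.

In a fine guard, stones have norm at most $2R$, so $|P_Ez|\ge1-\varepsilon/2>|b|$. A path through one stone has length $2Q_E(z)+2Q_E(b)>4Q_E(b)$. A step between two stones has length at least $16(1-\Delta)^2>4$. This guard is quiet too.

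All these lower bounds on distances also hold in $\mathbb R^d$, so the guards are quiet for $\mathbb R^d$.

**Proof of (b).** Let $\Delta>D\varepsilon/R$. For each $j>k$, counting dimensions gives $z_j\in E^\perp\cap V_j$ with $|z_j|_\infty=R$.

*Case 1: $|P_0z_j|\ge5kL$ for some $j$.* Let $A$ be a frame seen by $E$. Rounding the coordinates of $z_j$ to the nearest multiples of $\ell$ gives $z\in\Gamma_j$ with $|z-z_j|\le k\ell=c_0L/2$. Since $P_Ez_j=0$ and $P_EA$ maps $\mathbb R^k$ onto $E$, we have $P_Ez=P_EAv$ with $|v|\le L/2$.

The point $v+\frac L2\mathbf 1$ lies in $[0,L]^k$, hence within sup-distance $1$ of some $m_p$. So some $w\in\mathcal N$ satisfies $v+w=m_p+\zeta$ with $|\zeta|\le c_0|g|/4$. The stone $z+Aw$ projects to $P_EA(m_p+\zeta)$.

From any $s\in S$, walk in $S$ to $A(m_p-g/2)$, step on this stone, step to $A(m_p+g/2)$, and walk in $T$ to any $t\in T$. By Lemma 4(3), the parallelogram law and (3), the $E$-length of this walk is at most
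$$\frac{12k}K+\frac12Q_E(Ag)+2|\zeta|^2\le\frac12Q_E(Ag)+\frac38c_0^2|g|^2<Q_E(t-s).$$
The coarse guard is tripped.

*Case 2: $|P_0z_j|<5kL$ for all $j$.* Since $5kL<R$, we may change signs so that $z_j=Re_j+w_j$ with $w_j\in E_0$. These vectors span $E^\perp$, so $\Theta e_j=w_j/R$. Fix $j$ maximizing $r=|w_j|$. Then $\Delta\le\sqrt d\,r/R$. For $D$ large enough, this implies
$$r>2\sqrt k\,\varepsilon,\qquad\Delta\le r,\qquad2\varepsilon+\Delta^2<\frac1{8\sqrt k}.\tag{4}$$

A fine guard is tripped as soon as one of its stones satisfies $Q_E(z)<Q_E(b)$. We have
$$Q_E(b)\ge(1-\varepsilon)^2(1-\Delta^2)\ge1-2\varepsilon-\Delta^2,\qquad Q_E(Re_j+w)\le|w-w_j|^2.$$
It therefore suffices to find $w\in\frac1{4k}\mathbb Z^k$ with $1\le|w|\le6kL$ and $|w-w_j|^2<1-2\varepsilon-\Delta^2$.

If $r\le1/(2\sqrt k)$, choose $w\in\{\pm e_1,\dots,\pm e_k\}$ with $\langle w,w_j\rangle\ge r/\sqrt k$. By (4),
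$$|w-w_j|^2\le1-\frac{2r}{\sqrt k}+r^2\le1-\frac r{\sqrt k}-r^2<1-2\varepsilon-\Delta^2.$$

If $r>1/(2\sqrt k)$, move $w_j$ radially outward by $1-1/(4\sqrt k)$, and let $w$ be the nearest lattice point. The rounding error is at most $1/(8\sqrt k)$. Hence $1\le|w|\le r+1\le6kL$ and $|w-w_j|\le1-1/(8\sqrt k)$. The last inequality in (4) concludes. ∎

### 7.2 Proof of Proposition 5

**The Counting Network.** We use the recursive network of [4, Section 3.1], closed by a return edge. Its parameters are an integer $m\ge0$ and reals $h>0$, $\theta$ and $V$. Its vertices are $s_i,t_i$ for $0\le i\le m$. With $c_i=2^{i-1}h$, its edges are the following.

| Edges | Capacity | Cost |
|---|---|---|
| test edge $s_0\to t_0$ | $1$ | $\theta$ |
| straight edges $s_i\to s_{i-1}$ and $t_{i-1}\to t_i$, for $1\le i\le m$ | $2^{i-1}$ | $0$ |
| cross edges $s_i\to t_{i-1}$ and $s_{i-1}\to t_i$, for $1\le i\le m$ | $2^{i-1}$ | $c_i$ |
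| return edge $t_m\to s_m$ | $2^m$ | $-V$ |

Define $V_m=V$ and $V_{i-1}=c_i-|V_i-c_i|$. Each step folds $[0,2^ih]$ onto $[0,2^{i-1}h]$ and preserves the distance to $2h\mathbb Z$. Hence
$$V_0=\mathrm{dist}(V,2h\mathbb Z)\qquad\text{if }0\le V\le2^mh.\tag{5}$$

**Lemma 5.** *In every minimum-cost circulation, the test edge is saturated if $V_0>\theta$, and empty if $V_0<\theta$.*

*Proof.* Given a potential $p$, the reduced cost of an edge $v\to v'$ is its cost minus $p(v')-p(v)$. Call a flow *compatible* if edges of positive reduced cost are empty and edges of negative reduced cost are saturated. On the levels up to $i$, we construct a potential with $p(t_i)-p(s_i)=V_i$, and a compatible flow from $s_i$ to $t_i$ of value $F_i\in[0,2^i]$.

For $i=0$, take $F_0=1$ if $V_0>\theta$, and $F_0=0$ otherwise.

If $V_i\le c_i$, set $p(s_i)=p(s_{i-1})$ and $p(t_i)=p(t_{i-1})$. The straight edges have reduced cost $0$, and we let them carry $F_i=F_{i-1}$. The cross edges have reduced cost $c_i-V_i\ge0$, and stay empty.

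If $V_i>c_i$, set $p(s_i)=p(t_{i-1})-c_i$ and $p(t_i)=p(s_{i-1})+c_i$. Their difference is $2c_i-V_{i-1}=V_i$. The straight edges have reduced cost $V_{i-1}-c_i<0$, and we saturate them. The cross edges have reduced cost $0$, and we let them carry $2^{i-1}-F_{i-1}$. This gives $F_i=2^i-F_{i-1}$.

The return edge has reduced cost $0$ and closes the flow into a compatible circulation. So $p$ is an optimal dual solution. By complementary slackness, every optimal circulation is compatible with $p$. The test edge has reduced cost $\theta-V_0$, which proves the lemma. ∎

**The Tests.** Take the disjoint union of the following networks, with one copy of the last for each $i$. Here $m^*=\lceil\log_2(8q)\rceil$.

| $m$ | $h$ | $V$ | $\theta$ | $V_0-\theta$ |
|---|---|---|---|---|
| $0$ | $1$ | $1-\tau$ | $1/8$ | $7/8-\tau$ |
| $0$ | $1$ | $\tau-q$ | $1/8$ | $\tau-q-1/8$ |
| $m^*$ | $1/2$ | $\tau$ | $1/8$ | $\mathrm{dist}(\tau,\mathbb Z)-1/8$ |
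| $m^*$ | $q_i/2$ | $\tau-r_i+3q_i/2$ | $q_i/2-7/8$ | $7/8-\mathrm{dist}(\tau,r_i+q_i\mathbb Z)$ |

In the first two rows, the last column holds for all $\tau$. In the others it holds for $\tau\in[0,q+1]$ by (5), since then $0\le V\le4q\le2^{m^*}h$. Now add $\xi\in[0,1/8]$ to the cost of each test edge.

If $\tau$ is at distance less than $1/8$ from a solution in $[1,q]$, all entries of the last column are negative. By Lemma 5, every optimal circulation leaves all test edges empty.

Conversely, suppose that some optimal circulation saturates no test edge. Then $V_0-\theta\le1/8$ in every network. The first two rows give $\tau\in[3/4,\,q+1/4]$. The others give $\mathrm{dist}(\tau,\mathbb Z)\le1/4$ and $\mathrm{dist}(\tau,r_i+q_i\mathbb Z)\ge3/4$ for all $i$. The integer nearest to $\tau$ is therefore a solution.

**Drawing on the Grid.** Each network has maximum degree at most four, and is planar. Indeed, suppose that $s_{i-1}$ and $t_{i-1}$ lie on the outer face of the lower levels. Draw the path $s_{i-1},s_i,t_{i-1}$ around one side, and the path $s_{i-1},t_i,t_{i-1}$ around the other. Then $s_i$ and $t_i$ lie on the outer face, where the return edge is finally added.

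Every simple planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial area, with its edges as internally disjoint grid paths [12]. We apply this to each network, after subdividing parallel edges, and place the drawings side by side. We then dilate them by two. Each edge is replaced by its directed grid path. All edges of that path inherit its capacity, and one of them carries its cost.

The path of each test edge contains two consecutive collinear edges, and we mark the vertex between them. The term $\xi\Phi$ in (1) is then exactly the surcharge on the test edges. This proves (a) and (b).

It remains to normalize the costs. The vertical edges form a forest, so a potential that is affine in $\tau$ cancels all their costs. After subtracting this potential, we average the costs of the two edges at each marked vertex. Neither operation changes the cost of any circulation. Finally, every vertex has an outgoing edge, since this holds in the original networks. ∎
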